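# Books Without Records: The Price of Adaptive Deletion Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Memory Pair framework computes a model's deletion capacity from a regret bound that adds a fixed charge per deletion to the AdaGrad term $\sqrt{S_T}$, where $S_T$ is the sum of squared gradients. We determine when such a bound is possible. The proposed learner does not satisfy it: online L-BFGS can have linear regret with no deletions, and AdaGrad with a perfect unlearner can lose order $\sqrt{S_T}$ at every deletion. We construct a different learner that unlearns exactly. On smooth convex losses its regret is $O(\sqrt{S_T}+\Gamma+1)$, where $\Gamma$ is the sum of the Lipschitz constants of the deleted losses. This is optimal. Without smoothness, capacity must be bought in advance: any certified learner whose regret is at most $B$ on streams with vanishing gradients can be forced to regret $\Omega(\sqrt{S_T\Gamma/B})$. Our learner matches this trade-off up to the square root of a logarithm.

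## 1 Introduction

A model trained on a stream usually keeps a record of how hard the stream has been, and sets its step size from that record. AdaGrad's record is $S_T$, and its regret is $O(D\sqrt{S_T})$ on a domain of diameter $D$ [5, 14].

Deletion requests put this record in question. Retraining without one example changes every later iterate, and hence every later gradient. The retrained record may describe a much easier or much harder stream than the one the deployed model faced.

Stewart's Memory Pair [19] derives its deletion capacity and sample complexity from a bound of the form

$$R_T\ \lesssim\ \sqrt{S_T}+m\cdot(\text{cost of one deletion}), \tag{1}$$

where $m$ counts deletions. We ask whether any certified learner satisfies (1), and how far (1) can be improved.

## 2 Adaptive Deletion Capacity

Bound (1) asks for three properties at once.

- *Adaptivity:* regret scales with the gradients actually observed, which are not known in advance.
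- *Additivity:* deletions add to the regret and do not multiply it.
- *Certification:* the whole state forgets, including whatever sets the step size.

Any two are available from standard methods. AdaGrad that ignores requests has the first two. Retraining a proximal method with a fixed step size has the last two. Retraining a strongly adaptive learner [4] gives regret $\tilde O(\sqrt{(m+1)S_T}+m+1)$, by splitting the stream at the deletions.

### 2.1 Contributions

1. **An optimal learner.** For $\beta$-smooth, $G$-Lipschitz convex losses, we obtain exact unlearning with regret $O(D\sqrt{S_T}+D\Gamma+\beta D^2+GD)$. There is no dimension factor or logarithm, and neither $S_T$ nor $m$ is known to the learner (Theorem 1).

2. **A lower bound for all learners.** Without smoothness, the regret must contain a term $\sqrt{S_T\Gamma/B}$, whatever the memory or running time. Theorem 1 attains this term. The same construction shows that the $\beta D^2$ term above is necessary, although it is absent without deletions (Theorem 2).

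3. **A version that stores no data.** With Gaussian noise in place of retraining, the learner satisfies a bound of the form (1) using $O(d\log T)$ numbers (Theorem 3).

4. **Counterexamples.** Every secant method can be forced to linear regret. AdaGrad's worst-case deletion capacity over $N$ rounds is $O(\sqrt N)$ under every certified unlearner, while the optimum is $\Theta(N)$ (Theorems 4 and 5).

**Design intuition.** We keep the record in a form that retraining cannot change much. If two runs of a proximal method take different steps on the same loss, they move closer together by a corresponding amount. An iterate and its accumulated step length therefore evolve by a nonexpansive map. We run one such pair for each step size on a geometric grid. The main difficulty is that a step size we are not using may report a hard stream when ours was easy. We show that the learner has then gained enough on the comparator to pay for the false report.

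## 3 Preliminaries

Let $W\subset\mathbb R^d$ be compact and convex. At the $t$-th insertion the learner plays $w_t\in W$. It then receives a convex loss $\ell_t:\mathbb R^d\to\mathbb R$ whose subgradients on $W$ have norm at most $G_t\le G$. A deletion names an earlier loss that has not yet been deleted. With $g_t\in\partial\ell_t(w_t)$, put

$$R_T=\sum_{t\le T}\ell_t(w_t)-\min_{u\in W}\sum_{t\le T}\ell_t(u),\qquad S_T=\sum_{t\le T}\|g_t\|^2,\qquad \Gamma=\sum_{t\text{ deleted}}G_t .$$

We call $\Gamma\le mG$ the *deleted weight*. As in [19], deleted rounds count toward the regret. Omitting them changes it by at most $D\Gamma$.

**Definition 1 (Certified pair).** The *replay state* is the state the learner reaches when run from scratch on the retained losses in their original order. A learner and an unlearner form an *$(\varepsilon,\delta)$-certified pair* if, for every fixed stream, time and measurable set $\mathcal E$,

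$$\Pr[\text{state}\in \mathcal E]\le e^\varepsilon\Pr[\text{replay state}\in \mathcal E]+\delta .$$

The state includes everything the learner uses to predict and update. The unlearner may keep all the data. The pair is *exact* if $\varepsilon=\delta=0$.

Upper bounds are stated for $D=1$. For general $D$, multiply $G$, $\sqrt{S_T}$ and $\Gamma$ by $D$, and $\beta$ by $D^2$. Lower bounds use the unit ball. The letter $C$ denotes absolute constants.

## 4 Related Work

### 4.1 Adaptive and Quasi-Newton Online Methods

Online L-BFGS is due to Schraudolph et al. [17]. Mokhtari and Ribeiro [15] proved its convergence on independent samples. Theorem 4 concerns adversarial streams, in the spirit of the counterexample of Reddi et al. [16] for Adam.

Our learner uses several familiar tools: implicit updates [3, 13], a grid of step sizes [6], and stability through nonexpansive updates [8]. Bassily et al. [1] showed that explicit subgradient steps are unstable on nonsmooth losses. Theorem 5(b) exploits a related effect.

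### 4.2 Certified Unlearning

The closest work is by Hu, Schölkopf and Sanyal [9], who certify contractive online learners by adding noise at deletions. Their result for adaptive step sizes assumes smoothness and treats the gradient norms as public. Its deletion term is $dm^2$ times a factor that depends on the deletion schedule. Their comparator changes at deletions, whereas ours is the fixed comparator of [19].

Stewart [20] argues that optimizer state must be included in the certificate. Kaplan et al. [10] show that private algorithms that behave as if deleted data never existed cannot count distinct elements with instance-adaptive error. Their reason is that such algorithms cannot keep a record of past activity. Theorem 2 shares this intuition, but concerns regret and assumes no privacy for retained data. For batch lower bounds, see [11, 12].

**Relation to prior art.** To our knowledge, no earlier learner has all three properties of Section 2 for general convex or smooth convex losses, and the trade-off in Theorem 2 is new.

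## 5 The Proximal Ladder

### 5.1 Learning and Unlearning

Fix $\lambda_0>0$ and set $\lambda_k=2^k\lambda_0$. Choose $K\ge1$ with $\lambda_K\ge G\sqrt T$. Each *level* $k\in\{0,\dots,K\}$ holds a point $v_k\in W$ and a *counter* $s_k\ge0$. The points start at a fixed element of $W$, and the counters start at zero.

> **Algorithm 1: Proximal Ladder**
>
> **Predict.** Compute
> $$\Lambda=\max\Big\{\lambda_0,\ \max_{k<K}\min\big(s_k/30-\lambda_k,\ 2\lambda_k\big)\Big\}.$$
> Write $\Lambda=\sum_kp_k\lambda_k$, where $p$ is a probability vector supported on two adjacent levels. Play $w=\sum_kp_kv_k$.
>
> **Insert $\ell$.** At every level, set
> $$v_k^+=\arg\min_{v\in W}\Big\{\ell(v)+\tfrac{\lambda_k}2\|v-v_k\|^2\Big\},\qquad h_k=\lambda_k(v_k-v_k^+),\qquad s_k^+=\sqrt{s_k^2+r_k^2}.$$
> The *general variant* uses $r_k=\|h_k\|$. The *smooth variant* uses $r_k=\|\nabla\ell(v_k^+)\|$.
>
> **Delete.** Replace the state by the replay state.

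The smooth variant is used only with $\beta$-smooth losses and $\lambda_0\ge\max(32\beta,G)$. Both variants are deterministic and exact.

### 5.2 Why the Counters Survive Deletion

Write $z_k=(\lambda_kv_k,s_k)\in\mathbb R^{d+1}$.

**Lemma 1 (Stability).** In both variants, inserting $\ell_t$ acts on $z_k$ by a nonexpansive map that moves it by at most $\sqrt2\,G_t$.

Deleting $\ell_t$ therefore moves each $z_k$ by at most $\sqrt2\,G_t$, however long ago $\ell_t$ was inserted.

The next lemma compares different step sizes. Fix a comparator $u\in W$ and define

$$x_k=\lambda_k(v_k-u),\qquad b_k=\ell(u)-\ell(v_k^+)+\langle h_k,v_k^+-u\rangle\ \ge0 .$$

Here $b_k$ is the amount by which linearizing the loss overstates the regret of $v_k^+$.

**Lemma 2 (Comparison of levels).** In both variants, for $j\le k$,

$$(r_k-r_j)^2\le\|x_k-x_j\|^2-\|x_k^+-x_j^+\|^2+2\lambda_kb_j .$$

The first two terms on the right telescope. A higher counter can thus run far ahead of a lower one only if the lower level accumulates a large sum of the $b_j$.

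## 6 Theoretical Evaluation

### 6.1 Adaptive Regret with Exact Deletion

**Theorem 1.** On every stream, Algorithm 1 satisfies the following bounds.

(a) The general variant has
$$R_T\le C\left(\lambda_0+\Gamma+\sqrt{S_T\ln\big(2+\sqrt{S_T}/\lambda_0\big)}+\sqrt{S_T\Gamma/\lambda_0}\right).$$

(b) The smooth variant has $R_T\le C\big(\lambda_0+\Gamma+\sqrt{S_T}\big)$.

Both bounds also hold on every prefix of the stream.

If a capacity $m\ge 1$ is declared in advance, as in [19], take $\lambda_0=mG$ in (a). This gives (1) for all Lipschitz convex losses, up to the square root of a logarithm. Part (b) needs no declaration.

### 6.2 A Lower Bound for Every Certified Pair

**Theorem 2.** Let $B,C_0,S>0$, $\Gamma,\varepsilon\ge0$ and $\delta\le1/4$. For all sufficiently large $d$ and $T$, the following holds. Suppose an $(\varepsilon,\delta)$-certified pair satisfies

$$\mathbb E R_t\le B+C_0\,\mathbb ES_t\qquad(t\le T) \tag{2}$$

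on all streams without deletions. Then some fixed stream has $S_T\le S$ surely, deleted weight at most $\Gamma$, and

$$\mathbb ER_T\ge\frac1C\left(\sqrt S+\Gamma+\sqrt{\frac{S\,\Gamma}{e^\varepsilon B}}\right).$$

Moreover, suppose certified pairs achieve $\mathbb ER_T\le B+C_1(\mathbb E\sqrt{S_T}+\Gamma)$ for all $\beta$-smooth, $\beta$-Lipschitz convex losses, with $B$ and $C_1\ge1$ independent of $d$ and $T$. Then $B\ge\beta/(CC_1e^\varepsilon)$.

**Interpretation.** The constant $C_0$ is arbitrary, so (2) is a weak hypothesis: regret must approach at most $B$ as the gradients vanish. The general variant satisfies it with $B=O(\lambda_0)$. For constant $\varepsilon$, Theorems 1(a) and 2 therefore match in every term involving deletions.

AdaGrad's guarantee $R_T=O(\sqrt{S_T})$ implies (2) for every $B>0$. Hence **no certified learner with AdaGrad's guarantee has regret bounded by a function of $S_T$ and $\Gamma$ alone.**

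### 6.3 Deletion Capacity

**Corollary 1.** With $\lambda_0=\max(32\beta,G)$, the smooth variant has $R_N/N\le\gamma$ at every horizon $N\le T$ at which the number of deletions so far satisfies

$$m\le\frac{\gamma N/C-\sqrt{S_N}-\beta-G}{G}.$$

Conversely, let $\delta\le1/4$ and $d\ge8(\varepsilon+\ln4)$. No certified pair guarantees expected average regret $\gamma$ under $m$ deletions if $4\gamma N/G<m\le N$.

The capacity formula of [19] thus has the right form, and its leading term cannot be improved beyond a constant factor.

### 6.4 Deletion Without Stored Data

Now handle each deletion by adding independent $\mathcal N(0,\sigma^2I)$ noise to every $z_k$ and projecting onto $\lambda_kW\times[0,\infty)$. As in [9, 18], the *reference run* omits the deleted losses but adds noise at the same times. This is a weaker reference than that of Definition 1.

**Theorem 3.** Let $T\ge2$, $\lambda_0\ge G$, $K=\lceil\frac12\log_2T\rceil$ and $\sigma^2=m(K+1)G^2/\rho$. On any fixed stream with at most $m$ deletions, the order-$\alpha$ Rényi divergence of the state from the reference state is at most $\alpha\rho$, at every time and for all $\alpha>1$. With probability at least $1-\delta_B$, Theorem 1 holds with $\Gamma$ replaced by

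$$m\sigma\Big(\sqrt{d+1}+\sqrt{2\ln\big(m(K+1)/\delta_B\big)}\Big).$$

By [2, Proposition 1.3], the divergence bound gives a $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$ certificate. It covers the counters, so no gradient norm has to be public.

## 7 Analysis of the Memory Pair Learner

The learner of [19] combines an L-BFGS direction with a decaying or AdaGrad step size. We examine the direction and the step size separately.

A *secant method* starts at $w_1=0$ with $H_1=I$ and sets $w_{t+1}=\Pi_W(w_t-\eta_tH_tg_t)$, where $\Pi_W$ is Euclidean projection and

$$H_{t+1}\big(\nabla\ell_t(w_{t+1})-\nabla\ell_t(w_t)\big)=w_{t+1}-w_t .$$

The steps $\eta_t>0$ are arbitrary and may come from a line search. Online BFGS and online L-BFGS of any memory are examples.

**Theorem 4.** For every deterministic secant method on the unit disc, there is a deletion-free stream of $11$-Lipschitz quadratics with Hessian eigenvalues $1$ and $3$ on which $R_T\ge(T-2)/4$. For L-BFGS with the standard initial scaling, $\frac14I\preceq H_t\preceq I$ throughout.

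Spectral bounds on the preconditioner therefore do not imply the regret bounds stated in Theorem 1 and equation (1) of [19].

Removing the preconditioner leaves AdaGrad: $w_{t+1}=\Pi_W(w_t-Dg_t/\sqrt{S_t})$, with $w_1=0$ and state $(w,S)$. This repairs the deletion-free bound, but it does not give (1).

**Theorem 5.** Pair AdaGrad with any $(\varepsilon,\delta)$-certified unlearner, where $\delta\le1/20$.

(a) For even $n\ge10^5$ and $m\le\sqrt n$, some stream of at most $2n$ losses $\pm w$ on $[-1,1]$, with $m$ deletions, has $\mathbb ER_T\ge m\sqrt n/1000$.

(b) For every $n\ge1$, some stream of $2n+2$ convex $1$-Lipschitz losses on the unit disc, with one deletion, has $S_T\le3$ and $\mathbb ER_T\ge\sqrt n/40-4$.

By (a), order $\sqrt N$ deletions force constant average regret over $N$ rounds. By (b), one deletion can remove all benefit of an easy stream.

## 8 Conclusion

Gradient-adaptive regret is compatible with exact unlearning at an additive cost. Smooth losses allow this without advance knowledge of the deletions. For general convex losses, regret $B$ paid in advance covers deleted weight of order $B$, and exceeding that weight multiplies the adaptive term by $\sqrt{\Gamma/B}$.

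Three questions remain open. We do not know whether the logarithm in Theorem 1(a) is necessary. The exact learner stores its data, and we do not claim that the deletion cost in Theorem 3 is optimal for small memory. Finally, Theorem 2 uses losses of different scales. It does not exclude regret $O(\sqrt{S_T}+(m+1)G)$ for nonsmooth losses with $m$ unknown.

## 9 Appendix

Optimality of the proximal step gives

$$\ell(y)\ge\ell(v_k^+)+\langle h_k,y-v_k^+\rangle\qquad(y\in W). \tag{3}$$

In particular $b_k\ge0$. For a convex $\beta$-smooth loss we use the standard inequality

$$\ell(y)\ge\ell(x)+\langle\nabla\ell(x),y-x\rangle+\tfrac1{2\beta}\|\nabla\ell(y)-\nabla\ell(x)\|^2. \tag{4}$$

Since $h_k-\nabla\ell(v_k^+)$ is normal to $W$ at $v_k^+$, in the smooth case (3) holds with $\frac1{2\beta}\|\nabla\ell(y)-\nabla\ell(v_k^+)\|^2$ added on the right.

### 9.1 Proof of Lemma 1

Drop the index $k$ and mark a second run by primes. Expanding a square gives

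$$\lambda^2\|v-v'\|^2-\lambda^2\|v^+-v'^+\|^2=\|h-h'\|^2+2\lambda\langle h-h',v^+-v'^+\rangle .$$

Apply (3) at both points. The inner product is nonnegative, and in the smooth case it is at least $\|\nabla\ell(v^+)-\nabla\ell(v'^+)\|^2/\beta$. In either variant, the right side is therefore at least $(r-r')^2$.

The triangle inequality in the plane gives $(s^+-s'^+)^2\le(s-s')^2+(r-r')^2$. Combining the two bounds proves nonexpansiveness.

Taking $y=v$ in (3) gives $\|h\|^2/\lambda\le\ell(v)-\ell(v^+)\le G_t\|h\|/\lambda$. Hence $\|h\|\le G_t$. Also $0\le s^+-s\le r\le G_t$. ∎

### 9.2 Proof of Lemma 2

Let $\theta=\lambda_j/\lambda_k$ and $y=u+\theta(v_j^+-u)\in W$. Then $x_k^+-x_j^+=\lambda_k(v_k^+-y)$. By (3) and convexity,

$$\langle h_k,v_k^+-y\rangle\ge\ell(v_k^+)-\theta\ell(v_j^+)-(1-\theta)\ell(u).$$

By (3) at level $j$ and the definition of $b_j$,

$$\begin{aligned}\langle h_j,v_k^+-y\rangle&=\langle h_j,v_k^+-v_j^+\rangle+(1-\theta)\langle h_j,v_j^+-u\rangle\\&\le\ell(v_k^+)-\theta\ell(v_j^+)-(1-\theta)\ell(u)+(1-\theta)b_j-q .\end{aligned}$$

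Here $q=0$ in general, and $q=\|\nabla\ell(v_k^+)-\nabla\ell(v_j^+)\|^2/(2\beta)$ in the smooth case. Subtracting gives $\langle h_k-h_j,x_k^+-x_j^+\rangle\ge\lambda_k(q-b_j)$. Since $x=x^++h$ at each level,

$$\|x_k-x_j\|^2-\|x_k^+-x_j^+\|^2+2\lambda_kb_j\ge\|h_k-h_j\|^2+2\lambda_kq\ge(r_k-r_j)^2 .\qquad∎$$

### 9.3 Proof of Theorem 1

We prove a stronger statement. Between insertions, allow the state to be replaced by any valid state. Such a *perturbation* has size $\max_k\|z_k^{\rm new}-z_k^{\rm old}\|$. Let $\Delta$ be the sum of these sizes. We prove the theorem with $\Delta$ in place of $\Gamma$. This suffices, because exact deletion has $\Delta\le\sqrt2\,\Gamma$ by Lemma 1.

Write $S=S_T$. Sums over $t$ run over insertions, and $p$ denotes the weights used for that round's prediction.

**Lemma 3 (Telescoping).** Fix a level $j$. For $k\le j$, let $f_k$ be a function of the state with $|f_k|\le A\lambda_k$. Suppose a perturbation of size $a$ changes each $f_k$ by at most $Aa$. Then, over any initial part of the run,

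$$\sum_t\sum_{k\le j}p_k(f_k-f_k^+)\le A(8\lambda_j+2\Delta).$$

*Proof.* Let $\Psi=\sum_{k\le j}p_kf_k$, so that $|\Psi|\le A\lambda_j$. At each event, first change the $f_k$ and then change the weights. The changes of the $f_k$ at perturbations move $\Psi$ by at most $A\Delta$ in total.

The weights $p_0,\dots,p_j$ depend only on $\bar\Lambda=\min(\Lambda,2\lambda_j)$. They are piecewise linear in $\bar\Lambda$, with $\sum_{k\le j}\lambda_k|dp_k/d\bar\Lambda|\le3$.

Insertions never decrease $\bar\Lambda$, and perturbations decrease it by at most $\Delta/30$ in total. Its total variation is thus at most $2\lambda_j+\Delta/15$. The sum in the lemma is at most $2A\lambda_j+A\Delta+3A(2\lambda_j+\Delta/15)$. ∎

**Step 1: a regret decomposition.** Let $\lambda_*$ be the largest $\lambda_k$ with $k<K$ for which $s_k$ ever exceeds $30\lambda_k$. If there is none, let $\lambda_*=\lambda_0$. Then $\Lambda\le2\lambda_*$ at all times.

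In one round, put $\bar w=\sum_kp_kv_k^+$ and $J=\sum_kp_k\ell(v_k^+)-\ell(\bar w)\ge0$. We have

$$\ell(w)-\ell(\bar w)\le\|g\|\sum_k\frac{p_k\|h_k\|}{\lambda_k},\qquad \ell(v_k^+)-\ell(u)=\frac{\|x_k\|^2-\|x_k^+\|^2-\|h_k\|^2}{2\lambda_k}-b_k .$$

Take $u$ to be the best comparator. Apply Lemma 3 with $f_k=\|x_k\|^2/(2\lambda_k)$, $A=1$ and $\lambda_j=2\lambda_*$. This gives

$$R_T\le16\lambda_*+2\Delta+M-Z, \tag{5}$$

where

$$M=\sum_{t,k}\frac{p_k\|g\|\|h_k\|}{\lambda_k},\qquad E=\sum_{t,k}\frac{p_k\|h_k\|^2}{\lambda_k},\qquad Z=\frac E2+\sum_{t,k}p_kb_k+\sum_tJ .$$

Every summand of $Z$ is nonnegative.

The smooth variant needs one more estimate. Inequality (4) at $x=\bar w$ gives $\sum_kp_k\|\nabla\ell(v_k^+)-\nabla\ell(\bar w)\|^2\le2\beta J$. Smoothness and $\beta\le\lambda_k$ give $\|\nabla\ell(\bar w)-g\|^2\le\beta\sum_kp_k\|h_k\|^2/\lambda_k$. Therefore

$$\sum_{t,k}p_k\|\nabla\ell(v_k^+)-g\|^2\le4\beta Z\le\lambda_0Z/8 . \tag{6}$$

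**Step 2: paying for $\lambda_*$.** We claim that

$$16\lambda_*\le16(\lambda_0+\Delta+\sqrt S)+Z/4 . \tag{7}$$

We may assume $\lambda_*=\lambda_k>\max(\lambda_0,\Delta,\sqrt S)$. Stop the run at the event at which $s_k$ first exceeds $30\lambda_k$. Until that event $\Lambda\le\lambda_k$, so all predictions use levels $j\le k$. Since $s_k\le(\sum_tr_k^2)^{1/2}+\Delta$, the stopped run satisfies

$$\sum_tr_k^2\ge29^2\lambda_k^2 .$$

For an upper bound, write $\|x_k-x_j\|^2=\|x_k\|^2+\lambda_kf_j$, where

$$f_j=\big(\|x_j\|^2-2\langle x_k,x_j\rangle\big)/\lambda_k .$$

These functions satisfy Lemma 3 with $A=6$. Ordinary telescoping gives $\sum_t(\|x_k\|^2-\|x_k^+\|^2)\le\lambda_k^2+2\lambda_k\Delta$. Lemma 2 now yields

$$\sum_{t,j}p_j(r_k-r_j)^2\le\lambda_k(49\lambda_k+14\Delta+2Z).$$

We also have $\sum_{t,j}p_jr_j^2\le2S+2\lambda_kZ$. In the general variant the left side is at most $\lambda_kE$. In the smooth variant the bound follows from (6). Using $r_k^2\le2r_j^2+2(r_k-r_j)^2$, we obtain

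$$841\lambda_k^2\le4S+\lambda_k(98\lambda_k+28\Delta+8Z)\le130\lambda_k^2+8\lambda_kZ .$$

Thus $\lambda_k\le Z/64$, which proves (7).

**Step 3: bounding $M$.** If $S=0$ then $M=0$, so assume $S>0$. Call a level *low* if $\lambda_k<\sqrt S$. A low level has $k<K$.

If a low level has $p_k>0$, then $\Lambda<2\lambda_k$ and hence $s_k<90\lambda_k$. Also $r_k\le\lambda_k$. This holds in the general variant because $D=1$, and in the smooth variant because $G\le\lambda_0$. In such a round, $r_k^2$ therefore equals the increase of $\min(s_k,120\lambda_k)^2$.

Apply Lemma 3 to $f_k=-\min(s_k,120\lambda_k)^2/\lambda_k$. For every low level $j$,

$$\sum_t\sum_{k\le j}p_kr_k^2/\lambda_k\le C(\lambda_j+\Delta). \tag{8}$$

We will use the inequality $\|g\|\|h_k\|\le\|h_k\|^2/8+2\|g\|^2$. Over any set of levels, its first term contributes at most $E/8\le Z/4$ to $M$. Over the levels that are not low, its second term contributes at most $2\sqrt S$.

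*General variant.* Keep only the term $k=j$ in (8), divide by $\lambda_j$, and sum over the low levels:

$$\sum_t\sum_{k\text{ low}}\frac{p_k\|h_k\|^2}{\lambda_k^2}\le C\Big(\ln\big(2+\sqrt S/\lambda_0\big)+\Delta/\lambda_0\Big)=:Q .$$

Cauchy–Schwarz on the low levels gives $M\le Z/4+2\sqrt S+\sqrt{SQ}$.

*Smooth variant.* By (6) and (8),

$$2\sum_t\sum_{k\text{ low}}\frac{p_k\|g\|^2}{\lambda_k}\le4\sum_t\sum_{k\text{ low}}\frac{p_kr_k^2}{\lambda_k}+\frac Z2\le C(\sqrt S+\Delta)+\frac Z2 .$$

Hence $M\le3Z/4+C(\sqrt S+\Delta)$.

Substitute these bounds and (7) into (5). In both variants the total coefficient of $Z$ is at most zero, and the theorem follows. ∎

### 9.4 Proof of Theorem 2 and Corollary 1

We use random streams that are independent of the learner. Averaging then gives a fixed stream. Short streams are padded with zero losses. For $e$ uniform on the unit sphere and $\|w\|\le1$, we use the cap bound $\Pr[\langle e,w\rangle\ge a]\le e^{-da^2/2}$. It suffices to force each of the three terms separately.

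**The term $\sqrt S$.** A single linear loss of slope $\pm\sqrt S$, with a random sign, gives expected regret $\sqrt S$.

**The term $\Gamma$.** Draw $e$ uniformly. Insert the loss $-(\Gamma/n)\langle e,w\rangle$ a total of $n\ge\max(1,\Gamma^2/S)$ times, deleting each copy at once.

At each prediction the replay state is independent of $e$. If $d\ge8(\varepsilon+\ln4)$, certification gives

$$\Pr[\langle e,w_t\rangle\ge1/2]\le e^{\varepsilon-d/8}+\delta\le1/2 .$$

The expected regret against $e$ is at least $\Gamma/4$. Taking $n=m$ and $\Gamma=mG$ proves the converse in Corollary 1. Its first part follows from Theorem 1(b).

**The product term.** Set

$$M=32e^\varepsilon B,\qquad k=\lfloor\Gamma/M\rfloor,\qquad P=\sqrt{S/(2k)} .$$

If $k=0$, the product term is $O(\sqrt S)$. Otherwise it is $O(kP)$, which is $O(\Gamma)$ when $P<128M$. We may therefore assume $k\ge1$ and $P\ge128M$.

Fix an integer $n\ge2C_0M^2/B$. The stream has $k$ phases. In phase $i$, independently draw a uniform unit vector $e_i$ and a uniform $\tau_i\in\{0,\dots,n-1\}$. Then:

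1. Insert $\tau_i$ copies of the linear loss $-(M/n)\langle e_i,w\rangle$.
2. Insert $\phi_i(w)=\frac P2\big(\langle e_i,w\rangle-\frac14\big)_+^2$.
3. Delete the linear losses.

The deleted weight is at most $kM\le\Gamma$. Also $S_T\le k(P^2+M^2)\le S$.

To analyse phase $i$, consider the deletion-free stream consisting of $\phi_1,\dots,\phi_{i-1}$ followed by all $n$ linear losses of phase $i$. Put $\pi=e^{-d/32}$.

On this stream, the prediction for $\phi_j$ is independent of $e_j$. Its gradient is therefore nonzero with probability at most $\pi$. The expected sum of squared gradients is at most $kP^2\pi+M^2/n$. The comparator $e_i$ pays at most $kP\pi$ in expectation on the $\phi_j$, and the learner pays at least zero.

Let $w'$ be the prediction on this stream after $\tau_i$ linear losses. By (2),

$$M\,\mathbb E\big[1-\langle e_i,w'\rangle\big]\le B+C_0\big(kP^2\pi+M^2/n\big)+kP\pi\le2B ,$$

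provided $d\ge32\ln\big(2k(C_0P^2+P)/B\big)$. Markov's inequality gives $\Pr[\langle e_i,w'\rangle\le1/2]\le e^{-\varepsilon}/8$.

Now $w'$ is the replay prediction at the round in which $\phi_i$ is inserted. Apply the certificate for each value of the stream's randomness, and average. The actual prediction has $\langle e_i,w\rangle>1/2$ with probability at least $1-1/8-\delta\ge5/8$.

The learner's expected loss on $\phi_i$ is thus at least $5P/256$. It gains at most $M\le2P/256$ on that phase's linear losses. The comparator $0$ has zero loss throughout, so

$$\mathbb ER_T\ge3kP/256 . \tag{9}$$

This is the required product term.

**The smoothness term.** Since $C_1\sqrt S\le B+C_1^2S/(4B)$, the assumed guarantee implies (2) with $2B$ in place of $B$. Use the same phases with $M=64e^\varepsilon B$, $P=\beta$ and arbitrary $k$.

If $\beta<128M$, we are done. Otherwise all losses are $\beta$-smooth and $\beta$-Lipschitz, and (9) gives

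$$3k\beta/256\le B+C_1\big(\beta\sqrt{2k}+kM\big).$$

Divide by $k$ and let $k\to\infty$. ∎

### 9.5 Proof of Theorem 3

The certificate follows the shift argument of Feldman et al. [7], which [9] applied to unlearning. By Lemma 1, an insertion acts nonexpansively on $z=(z_0,\dots,z_K)$ and moves it by at most $L=G\sqrt{2(K+1)}$.

Fix $i\le m$ and mark the losses named in the first $i$ requests. Let $z$ be the actual run, with noises $\xi_j$. Let $z'$ skip the marked losses and use noises $\xi_j'=\xi_j+a_j$. Here $a_j$ is the difference $z-z'$ just before request $j$, truncated to length $L$.

By induction, $\|z-z'\|$ is at most $L$ times the number of marked losses inserted but not yet deleted. Thus $z=z'$ after request $i$.

The reference state is the same function of unshifted Gaussian noises as $z'$ is of the $\xi_j'$. Each $a_j$ is determined by $\xi_1',\dots,\xi_{j-1}'$. A Gaussian shift of length at most $L$ costs at most $\alpha L^2/(2\sigma^2)$ in Rényi divergence. Adaptive composition and post-processing [2] bound the total by $\alpha mL^2/(2\sigma^2)=\alpha\rho$. Insertions before the next request are further post-processing.

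For the regret, each deletion is a perturbation whose size is at most the largest norm of its $K+1$ noise vectors. Gaussian concentration and a union bound give the stated bound on $\Delta$. Section 9.3 then applies. ∎

### 9.6 Proof of Theorem 4

Let $e=(1,0)$, $\chi_t=(-1)^t$ and

$$A_t=\begin{pmatrix}2&\chi_t\\\chi_t&2\end{pmatrix}.$$

Given $w_t=(x_t,0)$, set $g_1=\chi_1e$ and $g_t=(x_t+\chi_t)A_te$ for $t\ge2$. Insert

$$\ell_t(w)=\langle g_t,w-w_t\rangle+\tfrac12(w-w_t)^\top A_{t+1}(w-w_t).$$

Its gradient has norm at most $2\sqrt5+6<11$ on the disc.

We show by induction that $w_t$ lies on the first axis, $x_t\ne-\chi_t$, and $H_tg_t=(x_t+\chi_t)e$. This holds at $t=1$. If it holds at $t$, the iterate moves a nonzero distance along the axis in direction $\chi_{t+1}$. Hence $x_{t+1}\ne-\chi_{t+1}$. The secant equation gives $H_{t+1}A_{t+1}e=e$, which completes the induction.

Against $u=(0,-1/2)$, the first round contributes $-1/4$. Each later round contributes

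$$\ell_t(w_t)-\ell_t(u)=x_t^2+3\chi_tx_t+1/4 .$$

Consecutive rounds satisfy $\chi_tx_t+\chi_{t+1}x_{t+1}=|x_{t+1}-x_t|$. Since $x_1=0$, pairing rounds from the end gives $\sum_t\chi_tx_t\ge0$. Thus $R_T\ge(T-2)/4$.

For L-BFGS, the standard scaling $\langle s,y\rangle/\|y\|^2$ of each curvature pair $(s,y)$ equals $2/5$. An update with step along $e$ leaves the $(2,2)$ entry unchanged. Symmetry and the secant equation then determine

$$H_t=\frac15\begin{pmatrix}3&-\chi_t\\-\chi_t&2\end{pmatrix}\qquad(t\ge2).$$

Its eigenvalues are $(1\pm1/\sqrt5)/2\in[1/4,1]$. ∎

For the schedule $\eta_t=1/t$ used in [19], the projection is never active on this stream.

### 9.7 Proof of Theorem 5

The replay state is deterministic. After each deletion, the actual state therefore equals it with probability at least $19/20$.

**(a)** First insert $n$ alternating losses $w,-w,w,\dots$. AdaGrad's loss on each consecutive pair is nonnegative. After $k\ge1$ of these losses, its position is

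$$-1+2\sum_{j=2}^k\frac{(-1)^j}{\sqrt j}.$$

The alternating series converges to $-0.2097\ldots$, with error at most $2/\sqrt k$. For $k\ge n-\sqrt n$, the position lies in $[-0.22,-0.2]$.

Let $L=\lfloor\sqrt n/25\rfloor$. In phase $i=1,\dots,m$, delete the oldest retained loss and insert $L$ copies of $(-1)^{i+1}w$.

Each deletion reverses the signs of the retained alternating prefix. In the replay during phase $i$, this prefix ends at a point of $(-1)^{i+1}[0.2,0.22]$. The subsequent phases give alternating displacements of decreasing size. The first has size at most $2L/\sqrt{n-m}<0.1$. All partial sums of these displacements are thus below $0.1$ in absolute value, and no projection occurs during the phases.

The replay loses at least $0.1$ per round of phase $i$. Any other state loses at least $-1$ per round. Against the comparator $0$,

$$\mathbb ER_T\ge(0.095-0.05)\,mL\ge m\sqrt n/1000 .$$

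**(b)** Write points as $(x,y)$. Insert the loss $x$, and then the loss $-\theta x$ with $\theta\in(0,1]$. AdaGrad reaches $(a,0)$, where $a=-1+2\theta/\sqrt{1+\theta^2}$.

Consider all runs that skip the second loss and then receive up to $n$ gradients equal to $(\pm1,0)$. Their first coordinates form a finite set that does not depend on $\theta$. Choose $\theta$ so that $|a|\le0.4$ and $a$ lies outside this set. Let $\zeta>0$ be smaller than the distance from $a$ to the set.

Insert $n$ copies of $(|x-a|-\zeta)_+$. The actual run has zero gradient on all of them. Now delete the second loss. The replay has a unit gradient on every copy, so its accumulator is $n+1$.

Finally, insert $n$ copies of $y/(8\sqrt n)$. The actual gradients satisfy $S_T\le3$. The replay starts this part at $y=0$ and moves at most $1/4$ in total. Against the comparator $(a,-1/2)$,

$$\mathbb ER_T\ge\frac{\sqrt n}8\Big(\frac{19}{20}\cdot\frac14-\frac1{20}\cdot\frac12\Big)-4\ge\frac{\sqrt n}{40}-4 .\qquad∎$$
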